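# Sharp lower bounds for optimal spatial averaging with fixed weights and independently missing data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider spatial averages that assign fixed positive weights to locations and renormalize over those that report, with reports arriving independently of each other and of the field. The delta method gives a quadratic program for the weights, and we ask how far exact optimization could bring the mean squared error below the minimum of this program. For every network, covariance and choice of weights, the error conditional on at least one report is at least $\kappa P$ times that minimum. Here $P$ is the probability of at least one report, and $\kappa=0.7143\ldots$ is an explicit constant that cannot be increased. When all locations have the same availability, we find the best factor for each network size and availability. A second bound gives a factor tending to one as the program's largest weight tends to zero at fixed availability. With common availability, equal weights are shown to be exactly optimal for a stationary field on a regular periodic grid. For a mean-square continuous, nondegenerate field observed with independent noise and common availability, we also find the asymptotically smallest error when locations and weights are both optimized.

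## 1 Introduction

Regional and global means of climate variables are estimated by weighting point observations. When every observation is reported, the mean squared error (MSE) is quadratic in the weights, and minimizing it is the classical problem of optimal averaging (Vinnikov et al. 1990; Gandin 1993; Shen et al. 1994). When observations go missing and the remaining weights are renormalized, the average becomes a ratio and its error is no longer quadratic. Seshadri (2017) approximated this error by the delta method and chose weights by quadratic programming, noting that the minimum so found is only approximate.

Subsequent work has examined the accuracy of the approximation. Seshadri (2023) studied higher-order variance estimators. Seshadri and Pal Majumder (2026) determined when the expansion converges, bounded its truncation error through the concentration of the denominator, and evaluated the exact variance for uniform weights. These results concern prescribed weights. They leave open what optimization can achieve, because the best weights might be very concentrated, in which case the expansion is unreliable.

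The present paper gives lower bounds that hold for all positive weights. The main result is that, in a network almost certain to produce some report, exact optimization cannot go below five-sevenths of the minimum of the quadratic program. We find the exact constant and construct fields that approach it. The key step is to show that, whatever the weights, the least favourable field has a single mode of error with the same sign at every location. For such a field the best averaging scheme is explicit.

The problem is stated as follows. Observations $r_1,\dots,r_n$ are used to estimate a true spatial average $\upsilon$, and all these variables have finite second moments. The reporting indicators $s_i$ are independent of each other and of $(r_1,\dots,r_n,\upsilon)$, with $\Pr(s_i=1)=\alpha_i\in(0,1)$. For fixed weights $\beta_i>0$ the estimator is

$$
r=\frac{\sum_i\beta_is_ir_i}{S},\qquad S=\sum_i\beta_is_i . \tag{1}
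$$

It is defined on the event $S>0$, which has probability $P=1-\prod_i(1-\alpha_i)$. We seek lower bounds on $\mathbf E[(r-\upsilon)^2\mid S>0]$. Zero weights are understood as limits of positive ones, so that an unused location is consulted only when all the others are missing. Our bounds pass to such limits.

Section 2 evaluates the exact error and identifies the least favourable field. Section 3 derives the limits to optimal averaging. Section 4 constructs examples showing that these limits are sharp, and that they depend on the form of Eq. (1).

## 2 Exact statistics of a spatial average

### 2.1 Mean squared error and its quadratic approximation

We write $\langle A,B\rangle=\operatorname{tr}AB$, and $A\succeq B$ if $A-B$ is positive semidefinite. The set of probability vectors is $\Delta$, the coordinate vectors are $e_i$, and $J$ is the matrix of ones.

The field enters only through its error matrix

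$$A_{ij}=\mathbf E(r_i-\upsilon)(r_j-\upsilon),$$

which includes bias and measurement noise and can be any positive semidefinite matrix. With realized weights $w_i=\beta_is_i/S$, the exact MSE is

$$
M_A(\beta)=\langle A,W\rangle,\qquad W=\mathbf E[ww^T\mid S>0]. \tag{2}
$$

Since the realized weights sum to one, $\langle J,W\rangle=1$.

Let $c_i=(1-\alpha_i)/\alpha_i$ be the odds that observation $i$ is missing. When availabilities are equal we write $\alpha$ and $c$. The quadratic approximation and its minimum are

$$
Q_A(\gamma)=\gamma^TA\gamma+\sum_ic_i\gamma_i^2A_{ii},\qquad Q_A^*=\min_{\gamma\in\Delta}Q_A(\gamma), \tag{3}
$$

where $\gamma$ corresponds to weights $\beta_i=\gamma_i/\alpha_i$. Equivalently,

$$Q_A(\gamma)=\langle A,T(\gamma)\rangle,\qquad T(\gamma)=\gamma\gamma^T+\operatorname{diag}(c_i\gamma_i^2).$$

For constant $\upsilon$ and equal availabilities, Eq. (3) is the program $\beta^T(C+D_1)\beta$ of Seshadri (2017, Section 3.3). We take $C$ from Eq. (23) of that paper, whose Eq. (41) differs in also dividing the off-diagonal covariances by $\alpha$. For fluctuating $\upsilon$, Eq. (3) is the same program applied to the departures $r_i-\upsilon$. The rainfall calculations in that paper use a different criterion, which we treat in Appendix 2.

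### 2.2 Evaluation of the exact error

We use the standard representation of inverse moments through a Laplace transform (Cressie et al. 1981). For $t\ge0$ define

$$
\phi(t)=\prod_i\left(1-\alpha_i+\alpha_ie^{-t\beta_i}\right),\qquad p_i(t)=\frac1{1+c_ie^{t\beta_i}},\qquad g_i(t)=\beta_ip_i(t).
$$

**Lemma 1.** *We have $W=K+\operatorname{diag}(\delta_i)$, where*

$$
K=\frac1P\int_0^\infty t\phi\,gg^T\,dt\succeq0,\qquad 
\delta_i=\frac{c_i}P\int_0^\infty t\phi\,g_i^2e^{t\beta_i}\,dt>c_iK_{ii}. \tag{4}
$$

*Proof.* Since $S^{-2}=\int_0^\infty te^{-tS}dt$ when $S>0$,

$$PW_{ij}=\beta_i\beta_j\int_0^\infty t\,\mathbf E[s_is_je^{-tS}]\,dt .$$

By independence, the expectation equals $\phi p_ip_j$ if $i\ne j$. If $i=j$ it equals $\phi p_i=\phi p_i^2(1+c_ie^{t\beta_i})$. The last inequality in Eq. (4) follows from $e^{t\beta_i}>1$ for $t>0$. ∎

One consequence is

$$W=\frac1P\int_0^\infty t\phi\,T(g(t))\,dt+\sum_i\frac{\delta_i-c_iK_{ii}}{1+c_i}\,T(e_i).$$

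Thus $W$ is a nonnegative mixture of matrices $T(g)$ with $g\in\Delta$. Using $\langle J,W\rangle=1$ and $\langle J,T(g)\rangle=1+\sum_ic_ig_i^2$, we obtain

$$
M_A(\beta)\ \ge\ \min_{g\in\Delta}\frac{Q_A(g)}{1+\sum_ic_ig_i^2}. \tag{5}
$$

### 2.3 The least favourable field

We now fix the weights and ask which field makes the exact error smallest relative to $Q_A^*$.

**Lemma 2.** *For every $\beta$ there is a vector $x$ with strictly positive entries such that*

$$
M_A(\beta)\ge\theta\,Q_A^*\quad\text{for all }A\succeq0,\qquad\text{where }\ \theta=\frac{x^TWx}{Q^*_{xx^T}} .
$$

*Proof.* By Lemma 1, $W$ is positive definite, so the set $\{A\succeq0:\langle A,W\rangle=1\}$ is compact. Let $A$ maximize the continuous function $Q_A^*$ on this set, and call the maximum $1/\theta$. It is positive, as multiples of the identity show. By homogeneity the stated inequality holds with this $\theta$. It remains to show that $A$ is a multiple of $xx^T$ with $x$ positive.

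*Optimality condition.* Since $Q_A^*\le(1+c_i)A_{ii}$, every $A_{ii}$ is positive. Hence $Q_A$ is strictly convex and has a unique minimizer $\gamma$ on $\Delta$. We perturb $A$ as in Danskin (1966). Fix a vector $y$, and for $h>0$ let $\gamma_h$ be the minimizer for $A+hyy^T$. By compactness and uniqueness, $\gamma_h\to\gamma$ as $h\to0$. Moreover,

$$
1+h\,y^TWy\ \ge\ \theta\,Q_{A+hyy^T}(\gamma_h)\ \ge\ 1+h\theta\,y^TT(\gamma_h)y .
$$

Writing $\eta=\sqrt\theta\,\gamma$ and letting $h\to0$ gives

$$
Z:=W-T(\eta)\succeq0 . \tag{6}
$$

Also $\langle A,Z\rangle=1-\theta Q_A^*=0$, and therefore $ZA=0$.

*Rank one.* The diagonal of Eq. (6), together with Eq. (4), gives

$$(1+c_i)\eta_i^2\le K_{ii}+\delta_i<(1+1/c_i)\,\delta_i .$$

So $d_i:=\delta_i-c_i\eta_i^2$ is positive, and $B=K+\operatorname{diag}(d_i)$ is positive definite. Since $Z=B-\eta\eta^T$, any null vector $y$ of $Z$ satisfies $y=(\eta^Ty)x$, where $x=B^{-1}\eta$. The nonzero columns of $A$ are such null vectors. It follows that $A$ is a positive multiple of $xx^T$ and that $\eta^Tx=1$. In particular,

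$$
x^TKx\le x^TBx=1. \tag{7}
$$

*Constant sign.* The derivative of $Q_{xx^T}$ at $\gamma$ in the direction $e_i-\gamma$ is nonnegative, so

$$x_i\,\gamma^Tx+c_i\gamma_ix_i^2\ge Q_{xx^T}(\gamma)>0 .$$

Multiplying by $\sqrt\theta$ gives $x_i(1+c_i\eta_ix_i)>0$, so $x_i\neq0$. Suppose $x_i<0$. Then $c_i\eta_i|x_i|>1$, and in particular $\eta_i>0$. Row $i$ of $Bx=\eta$ reads $(Kx)_i=\eta_i+d_i|x_i|$. Hence $(Kx)_i>\eta_i$, and also

$$
(Kx)_i>\eta_i+\frac{d_i}{c_i\eta_i}=\frac{\delta_i}{c_i\eta_i}>\frac{K_{ii}}{\eta_i}.
$$

Multiplying these two inequalities gives $(Kx)_i^2>K_{ii}$. But the Cauchy–Schwarz inequality and Eq. (7) give $(Kx)_i^2\le K_{ii}\,x^TKx\le K_{ii}$. This contradiction shows that every $x_i$ is positive. ∎

For such a field, averaging cannot cancel errors. Relabel the locations so that $0<x_1\le\dots\le x_n$. Then $w^Tx$ is at least the value of $x_k$ at the first location that reports, and so

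$$
x^TWx\ \ge\ \sum_k\pi_kx_k^2,\qquad \pi_k=\frac{\alpha_k}{P}\prod_{j<k}(1-\alpha_j). \tag{8}
$$

Equality is approached by weights $\beta_k=h^k$ as $h\to0$. We call this limit the *priority scheme*.

## 3 Limits to optimal averaging

### 3.1 General case

Let $\zeta=0.60470\ldots$ be the positive root of $4\zeta-3\log(1+\zeta)=1$, and define

$$
\kappa=\frac{\zeta(1+2\zeta)^2}{(1+\zeta)^3}=0.7143\ldots>\frac57 .
$$

For common availability $\alpha$, let $z$ be the probability vector for which $z_k(1+cz_k)^3$ is proportional to $(1-\alpha)^{k-1}$, for $1\le k\le n$. It exists and is unique because $z(1+cz)^3$ increases continuously from zero to infinity. Define

$$
L=\sum_kz_k(1+cz_k),\qquad H=\sum_kz_k(1+cz_k)^3,\qquad \kappa_n(\alpha)=\frac{L^2}{H}. \tag{9}
$$

**Theorem 1.**

*(a) For all $n$, all availabilities $\alpha_i$, all $A\succeq0$ and all positive weights $\beta$,*

$$M_A(\beta)\ \ge\ \kappa P\,Q_A^* .$$

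*The constant $\kappa$ cannot be increased, even for equal availabilities and $P$ arbitrarily close to one.*

*(b) For common availability $\alpha$, the infimum of $M_A(\beta)/Q_A^*$ over all positive $\beta$ and all $A$ with $Q_A^*>0$ is exactly $\kappa_n(\alpha)$.*

*Proof.* We prove the lower bounds here and their sharpness in Section 4.1. By Lemma 2 and Eq. (8), it suffices to bound $\sum_k\pi_kx_k^2$ from below by the required multiple of $Q^*_{xx^T}$.

For (b), note that $\pi_k=z_k(1+cz_k)^3/H$. Take $\gamma_k=z_k(1+cz_k)/L$. Since $\sum_kz_k=1$, Cauchy–Schwarz gives $(\gamma^Tx)^2\le\sum_k\gamma_k^2x_k^2/z_k$. Therefore

$$
Q^*_{xx^T}\le\sum_k\gamma_k^2x_k^2\,\frac{1+cz_k}{z_k}=\frac H{L^2}\sum_k\pi_kx_k^2 .
$$

For (a), Appendix 1 constructs a positive continuous function $f$ on $[0,1]$ such that

$$
\int_0^1f\,du=1,\qquad\int_0^1\rho_P\,du\ge\sqrt\kappa,\qquad\text{where }\ \rho_P(u)=\left(1-Pu+\frac P{f(u)}\right)^{-1/2}. \tag{10}
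$$

Divide $[0,1]$ into consecutive intervals $I_k$ of length $\pi_k$, with right endpoints $u_k$. Then

$$1-Pu_k=\prod_{j\le k}(1-\alpha_j)=Pc_k\pi_k .$$

Put $X(u)=x_k$ on $I_k$, and $\eta_k=\int_{I_k}\rho_P\,du$. Two applications of Cauchy–Schwarz give

$$
(\eta^Tx)^2\le\int_0^1\frac{\rho_P^2X^2}f\,du,\qquad 
Pc_k\eta_k^2\le(1-Pu_k)\int_{I_k}\rho_P^2\,du\le\int_{I_k}(1-Pu)\rho_P^2\,du .
$$

Combining them,

$$
P\,x^TT(\eta)x\le\int_0^1\rho_P^2X^2\left(\frac Pf+1-Pu\right)du=\sum_k\pi_kx_k^2 .
$$

Finally, $x^TT(\eta)x\ge(\sum_k\eta_k)^2Q^*_{xx^T}\ge\kappa\,Q^*_{xx^T}$ by Eq. (10). ∎

### 3.2 The quadratic program returns small weights

Once the program has been solved, its solution supplies a bound specific to the field. No assumption is made about the competing weights.

**Theorem 2.** *Let $\gamma$ minimize $Q_A$ on $\Delta$, and put $\epsilon=2\max_ic_i\gamma_i-\sum_ic_i\gamma_i^2$. Then for all positive weights $\beta$,*

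$$M_A(\beta)\ \ge\ \frac{Q_A^*}{1+\epsilon}.$$

*Proof.* Let $0\le a\le\min_iA_{ii}$. For $g\in\Delta$, optimality of $\gamma$ gives

$$
Q_A(g)\ge Q_A^*+Q_A(g-\gamma)\ge Q_A^*+a\sum_ic_i(g_i-\gamma_i)^2\ge Q_A^*+a\Big(\sum_ic_ig_i^2-\epsilon\Big). \tag{11}
$$

First take $a=A_{jj}=\min_iA_{ii}$ and $g=e_j$. This gives $(1+\epsilon)A_{jj}\ge Q_A^*$. We may therefore use Eq. (11) again with $a=Q_A^*/(1+\epsilon)$, obtaining $Q_A(g)\ge a(1+\sum_ic_ig_i^2)$ for all $g\in\Delta$. The result follows from Eq. (5). ∎

Equality holds for $A=J$, where $M_A=1$ and $\gamma_i\propto1/c_i$. Section 4.1 shows that the coefficient 2 cannot be reduced.

To compare with the actual error of the program's weights we need an upper bound. We use a routine argument that separates out rare reporting patterns, as in Seshadri and Pal Majumder (2026, Theorem 2.4). For positive $\gamma\in\Delta$, put $\beta_i=\gamma_i/\alpha_i$ and $V=\sum_i\gamma_i^2/\alpha_i$. Then for $0<b<1$,

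$$
P\,M_A(\beta)\le\frac{Q_A(\gamma)}{(1-b)^2}+e^{-b^2/(2V)}\max_iA_{ii}. \tag{12}
$$

Indeed, $\mathbf E\big(\sum_i\beta_is_i(r_i-\upsilon)\big)^2=Q_A(\gamma)$, which bounds the contribution from $S>1-b$. On every nonempty pattern the MSE is at most $\max_iA_{ii}$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives $\mathbf Ee^{-tS}\le e^{-t+t^2V/2}$. Markov's inequality with $t=b/V$ then gives $\Pr(S\le1-b)\le e^{-b^2/(2V)}$ (cf. Maurer 2003). Eq. (12) extends to zero weights by taking limits.

**Corollary.** *Fix a common availability $\alpha$. Consider a sequence of networks with positive $A_{ii}$ and bounded ratio $\max_iA_{ii}/\min_iA_{ii}$, whose minimizers $\gamma$ satisfy $\max_i\gamma_i\to0$. Then $M_A(\gamma)/Q_A^*$ and $\inf_\beta M_A(\beta)/Q_A^*$ both tend to one.*

*Proof.* Here $\epsilon\to0$, $V\to0$ and $P\to1$, while $Q_A^*\ge(1-\alpha)V\min_iA_{ii}$. Apply Theorem 2, and Eq. (12) with $b=V^{1/4}$. ∎

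### 3.3 Field is stationary

Suppose availability is common and $n\ge2$. Let $N=\sum_is_i$, and define

$$
F_n=\frac{n\,\mathbf E[1/N\mid N>0]-1}{n-1}.
$$

This is the average of $(n-N)/(N(n-1))$, the variance of the mean of a simple random sample of size $N$ from a population of unit variance.

**Theorem 3.** *Let $M_0=\min_{\gamma\in\Delta}\gamma^TA\gamma$ be the optimal error with complete data, and let $\sigma^2=\min_iA_{ii}$. For common availability and all positive weights $\beta$,*

$$
M_A(\beta)\ \ge\ M_0+(\sigma^2-M_0)F_n. \tag{13}
$$

*If $A$ has constant diagonal and constant row sums, equal weights attain this bound. They are the only positive weights that do so, up to scale, when $\sigma^2>M_0$.*

The condition on $A$ holds for any second-order stationary field on a periodic domain, observed on a regular grid with identical independent noise. The correlations may have either sign.

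*Proof.* Since $g(t)$ has positive entries, Eq. (4) gives $\langle A,K\rangle\ge M_0\langle J,K\rangle$. Also $\langle J,K\rangle=1-\sum_i\delta_i$, so

$$
M_A(\beta)\ge M_0+(\sigma^2-M_0)\sum_i\delta_i .
$$

Since $\sigma^2\ge M_0$, we need to minimize $\sum_i\delta_i$, or equivalently to maximize $\langle J,K\rangle$.

Put $\ell=-\log(1-\alpha)$, $p(y)=1/(1+ce^y)$ and $u(y)=-\log(1-\alpha+\alpha e^{-y})$. Then $u$ increases from $0$ to $\ell$, with $u'=p$ and $p'=-p(1-p)$. Define $G$ by $G(u(y))=yp(y)$. Its derivative

$$G'(u(y))=1-y\,(1-p(y))$$

is strictly decreasing, so $G$ is strictly concave.

Now change variable from $t$ to $U=-\log\phi(t)=\sum_iu(t\beta_i)$, for which $dU=\sum_ig_i\,dt$. Jensen's inequality gives

$$
P\langle J,K\rangle=\int_0^\infty t\phi\Big(\sum_ig_i\Big)^2dt=\int_0^{n\ell}e^{-U}\sum_iG(u(t\beta_i))\,dU\le\int_0^{n\ell}e^{-U}\,nG(U/n)\,dU .
$$

The right side does not depend on $\beta$, and equality holds exactly when the weights are equal.

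For equal weights, $K=W_{12}J$, $nW_{11}=\mathbf E[1/N\mid N>0]$ and $nW_{11}+n(n-1)W_{12}=1$. Hence $\sum_i\delta_i=n(W_{11}-W_{12})=F_n$, which proves Eq. (13).

If $A$ has constant row sums, the uniform vector minimizes $\gamma^TA\gamma$ on $\Delta$, so $M_0=\langle A,J\rangle/n^2$. With constant diagonal as well, equal weights give $M_A=(1-F_n)M_0+F_n\sigma^2$. Uniqueness follows from strict concavity of $G$. ∎

### 3.4 Locations can also be chosen

Let the domain be a compact metric space with normalized area measure $\mu$. Let the field $\upsilon(q)$ be mean-square continuous, with average $\upsilon=\int\upsilon(q)\,d\mu$. Observations are $r_i=\upsilon(q_i)+\varepsilon_i$. The noise terms have mean zero and variance $\sigma_\varepsilon^2>0$, and are independent of each other and of the field.

We call the field *nondegenerate* if $\mu$ is the only probability measure $\nu$ for which $\int\upsilon(q)\,d\nu=\upsilon$ almost surely. This holds, for example, for exponential, Matérn and Gaussian covariances on compact Euclidean domains.

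**Theorem 4.** *For a nondegenerate field and fixed common availability $\alpha$,*

$$
\lim_{n\to\infty}\ n\inf_{q_1,\dots,q_n,\ \beta}M_A(\beta)=\Big(\int\tau\,d\mu\Big)^2,\qquad
\tau(q)^2=\frac{1-\alpha}\alpha\,\mathbf E(\upsilon(q)-\upsilon)^2+\frac{\sigma_\varepsilon^2}\alpha .
$$

*Proof.* For $g\in\Delta$, let $\nu_g$ put mass $g_i$ at $q_i$. Then

$$
Q_A(g)=\mathbf E\Big(\int\upsilon(q)\,d\nu_g-\upsilon\Big)^2+\sum_ig_i^2\tau(q_i)^2. \tag{14}
$$

For the lower bound, take any sequence of designs along which $nM_A$ is bounded. By Eq. (5), each has a $g$ with $Q_A(g)\le M_A(1+c\sum_ig_i^2)$. Both terms of Eq. (14) therefore tend to zero. Since $\tau$ is bounded away from zero, $\sum_ig_i^2\to0$. By compactness, continuity and nondegeneracy, $\nu_g\to\mu$ weakly. Hence

$$
nM_A\ge\frac{n\sum_ig_i^2\tau(q_i)^2}{1+c\sum_ig_i^2}\ge\frac{(\int\tau\,d\nu_g)^2}{1+c\sum_ig_i^2}\longrightarrow\Big(\int\tau\,d\mu\Big)^2 .
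$$

For the upper bound we use the allocation of Neyman (1934). Fix $h>0$. Partition the domain, up to a null set, into finitely many cells of positive area $\mu_j$, within which $\mathbf E(\upsilon(q)-\upsilon(q'))^2\le h$ and $|\tau(q)-\tau(q')|\le h$. Let $\tau_j$ be the mean of $\tau$ over cell $j$.

Draw $n_j$ locations independently from $\mu$ conditioned on cell $j$, where $\sum_jn_j=n$ and $n_j/n\to\mu_j\tau_j/\int\tau\,d\mu$. Give each of them weight $\mu_j/n_j$. The expectation of Eq. (14) over these draws is at most

$$\sum_j\frac{\mu_j^2}{n_j}\left(h+(\tau_j+h)^2\right).$$

So some choice of locations has $\limsup nQ_A\le(\int\tau\,d\mu)^2+O(h)$. In Eq. (12) we have $V=O(1/n)$ and $\max_iA_{ii}$ bounded, so the last term is exponentially small. Let $n\to\infty$, and then $b,h\to0$. ∎

The limit depends on the field only through $\mathbf E(\upsilon(q)-\upsilon)^2$. Smoothness does not reduce it.

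## 4 Examples and numerical values

### 4.1 Fields that approach the bounds

Take common availability. For any probability vector $z$, define $L=\sum_kz_k(1+cz_k)$ and consider

$$
r_k=\upsilon+x_k\xi,\qquad x_k=\frac1{1+cz_k},\qquad\mathbf E\xi^2=1. \tag{15}
$$

Then $A=xx^T$. The vector $\gamma_k=z_k(1+cz_k)/L$ satisfies $\gamma^Tx=1/L$ and

$$x_k\,\gamma^Tx+c\gamma_kx_k^2=1/L\qquad\text{for every }k.$$

The gradient of $Q_A$ at $\gamma$ thus has equal components. So $\gamma$ is the minimizer, and $Q_A^*=1/L$.

*Sharpness of Theorem 1.* Take $z$ as in Eq. (9). The priority scheme has error $\sum_k\pi_kx_k^2=L/H$, and its ratio to $Q_A^*$ is $L^2/H=\kappa_n(\alpha)$. This completes part (b). Appendix 1 shows that $\kappa_n(\alpha)\to\kappa$ as $\alpha\to0$ and $n\alpha\to\infty$. In this limit $P\to1$, which completes part (a).

For a network of 357 locations, the size used by Seshadri (2017), Eq. (9) gives the following values.

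| Availability $\alpha$ | 0.9 | 0.8 | 0.5 |
|---|---|---|---|
| Smallest possible ratio $M_A/Q_A^*$ | 0.918 | 0.865 | 0.779 |

*Sharpness of Theorem 2.* Fix $\alpha$. In Eq. (15), take $m$ locations with $z_k=m^{-2}$ and $m^3-m^2$ locations with $z_k=m^{-3}$. Then $L=1+O(m^{-3})$ and $\max_k\gamma_k\sim m^{-2}$. A scheme that uses the second group only when the entire first group is missing has error at most $(1+c/m^2)^{-2}+(1-\alpha)^m$. Hence, as $m\to\infty$,

$$
\frac{\inf_\beta M_A(\beta)}{Q_A^*}\le1-(2+o(1))\,c\max_k\gamma_k .
$$

### 4.2 Averaging in two groups

The bounds depend on using a single set of weights. Take common availability and even $n$. Let $r_i=\upsilon+\xi$ at half the locations and $r_i=\upsilon-\xi$ at the rest, with $\mathbf E\xi^2=1$. By Theorem 3, the smallest error of Eq. (1) is exactly $F_n$. Jensen's inequality gives $F_n\ge(P/\alpha-1)/(n-1)$, which is asymptotic to $c/n$.

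Suppose instead that we average each group separately and take the mean of the available group averages, as in post-stratification (Holt and Smith 1979). The error vanishes unless a whole group is missing, so the MSE is at most $2(1-\alpha)^{n/2}/P$. This is exponentially smaller than the error of any fixed weights.

## 5 Discussion

We have determined how far the exact error of a renormalized spatial average can fall below the minimum of the delta-method quadratic program. For networks almost certain to produce a report, the largest possible reduction is about 29%. At availability 0.8 with 357 locations it is about 13%. If at that availability the program gives no location more than 4% of the weight, Theorem 2 limits the reduction to 2%. These figures hold for every covariance and all positive weights, including those for which the Taylor expansion is inaccurate.

The comparison is one-sided. If one location has zero error, then $Q_A^*=0$, although the exact error is positive when that location fails and an imperfect one must be used. The stronger conclusion that the program's own weights are asymptotically optimal was proved under the conditions of the Corollary. Under those conditions, more accurate expansions cannot yield appreciably better weights. Substantial gains require a different estimator, as in Section 4.2.

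Our analysis assumes positive weights and independent reporting. Negative weights and correlated outages both fall outside Lemma 1, and we do not know the corresponding sharp constants.

## Appendix 1: Evaluation of the constant $\kappa$

*Proof of Eq. (10).* Let $Y$ be the inverse of $y\mapsto y(1+y)^3$ on $[0,\infty)$, and let $\Lambda=\zeta(1+\zeta)^3$. For $u\in[0,1]$ put

$$y=Y(\Lambda(1-u)),\qquad f(u)=\frac\Lambda{(1+y)^3}.$$

As $u$ increases, $y$ decreases from $\zeta$ to $0$, with $|du|=(1+y)^2(1+4y)\,|dy|/\Lambda$. Thus

$$
\int_0^1f\,du=\int_0^\zeta\frac{1+4y}{1+y}\,dy=4\zeta-3\log(1+\zeta)=1 .
$$

Since $1-u+1/f=(1+y)^4/\Lambda$, we have $\rho_1=\sqrt\Lambda/(1+y)^2$. The same substitution gives

$$
\int_0^1\rho_1\,du=\frac{\zeta(1+2\zeta)}{\sqrt\Lambda}=\sqrt\kappa,\qquad
\int_0^1\rho_1^3\,du=\frac{\zeta^2(1+3\zeta+\zeta^2)}{\sqrt\Lambda}.
$$

The function $\psi(P)=\int_0^1\rho_P\,du$ is convex on $[0,1]$, because $\rho_P$ is the inverse square root of a positive affine function of $P$. Using $1/f-u=\rho_1^{-2}-1$,

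$$
\psi'(1)=-\frac12\int_0^1(\rho_1-\rho_1^3)\,du=-\frac{\zeta}{2\sqrt\Lambda}\left(1+\zeta-3\zeta^2-\zeta^3\right).
$$

This is negative because $0.60<\zeta<0.61$. Hence $\psi(P)\ge\psi(1)=\sqrt\kappa$.

*The limit of $\kappa_n(\alpha)$.* Let $\ell=-\log(1-\alpha)\to0$ with $n\ell\to\infty$. In Eq. (9) put $y_k=cz_k$. Then $y_k=Y(\lambda e^{-(k-1)\ell})$, where $\lambda$ is determined by $\ell\sum_ky_k=\ell c$, and $\ell c\to1$.

Since $Y$ is increasing and $Y(v)\le v$, the following Riemann sums converge uniformly for bounded $\lambda$. Substituting $y=Y(\lambda e^{-t})$ in the limiting integrals, and writing $y_0=Y(\lambda)$, we obtain

$$
\ell\sum_ky_k\to4y_0-3\log(1+y_0),\qquad
\ell\sum_ky_k(1+y_k)\to y_0+2y_0^2,\qquad
\ell\sum_ky_k(1+y_k)^3\to\lambda .
$$

The first sum is increasing in $\lambda$, and its limit is strictly increasing and equals one at $\lambda=\Lambda$. The normalization therefore forces $\lambda\to\Lambda$. Consequently

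$$
\kappa_n(\alpha)=\frac{\big(\ell\sum_ky_k(1+y_k)\big)^2}{\ell c\cdot\ell\sum_ky_k(1+y_k)^3}\longrightarrow\frac{(\zeta+2\zeta^2)^2}{\Lambda}=\kappa .
$$

## Appendix 2: The criterion that includes temporal variance

The rainfall calculations of Seshadri (2017) add the variance of $r$ over time to the mean square of $\sum_i\bar w_i\upsilon_i-\upsilon$. Here $\upsilon_i$ are the noise-free values and $\bar w=\mathbf E[w\mid S>0]$. When $\upsilon$ fluctuates, this sum differs from the MSE, and Theorems 1–4 do not apply to it. A weaker bound does hold.

Let $A$ be the error matrix for the constant target $\mathbf E\upsilon$, and let $D$ be the covariance matrix of the $\upsilon_i-\upsilon$. The exact criterion is $\langle A,W\rangle+\bar w^TD\bar w$, and its quadratic approximation is $Q_A(\gamma)+\gamma^TD\gamma$.

Cauchy–Schwarz gives $P\bar w_i^2\le\alpha_iW_{ii}$, and Eq. (4) gives $(1-\alpha_i)W_{ii}<\delta_i$. Hence

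$$P\operatorname{diag}(c_i\bar w_i^2)\preceq\operatorname{diag}(\delta_i)\preceq W .$$

Since also $\bar w\bar w^T\preceq W$, we obtain $T(\bar w)\preceq(1+1/P)W$. Taking $\gamma=\bar w$ shows that, for all positive weights, the exact criterion is at least $P/(1+P)$ times the minimum of its approximation. We do not claim that this constant is sharp.
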